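# The Worst-Case Efficiency of k-Nearest Neighbor Density Estimates Relative to Kernel Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor estimate with uniform weight is compared, in mean integrated square error, with the best kernel estimate whose kernel is a spherically symmetric probability density (unimodal if $p=1$). Take $k=\lceil 3p\,n^{4/(p+8)}\rceil$ and assume $k\le n$. For every square integrable density on $\mathbb R^p$, the ratio of the two errors is at most $(1+Cp^{-1/4})\,n^{16/((p+4)(p+8))}$, where $C$ is an absolute constant. This is the exact worst case up to a factor $1+Cp^{-1/4}$, even if $k$ is chosen with knowledge of the density. In particular, if $p\to\infty$ and $\log n=o(p^2)$, the untuned nearest neighbor estimate is asymptotically at least as good as the best such kernel estimate, uniformly over all square integrable densities. The converse fails by an unbounded factor. For log-concave densities in high dimension, the saving in sample size is identified.

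## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a *square integrable* density $f$ on $\mathbb R^p$, and let $\omega_p$ be the volume of the unit ball. The nearest neighbor estimate of Loftsgaarden and Quesenberry [11] is

$$f_{n,k}(x)=\frac{k}{n\,\omega_pR_n(x)^p},\tag{1}$$

where $R_n(x)$ is the $k$th smallest of the distances $|x-X_j|$. Its competitor is the kernel estimate

$$\tilde f_{n,w}(x)=\frac1n\sum_{j=1}^n w(x-X_j),\tag{2}$$

with the bandwidth absorbed in $w$. We let $w$ range over the class $\mathcal W$ of *spherically symmetric, square integrable probability densities*, required to be unimodal when $p=1$.

Nearest neighbor distances are attractive because they adjust to the local concentration of the data [4]. Moore and Yackel [13] showed that consistency theorems carry over from (2) to (1). Mack and Rosenblatt [12], following Fukunaga and Hostetler [8], obtained the pointwise bias and variance. They found that the two estimates have the same first order error when both are tuned at each point, but that this tuning requires unknown quantities. They also found a factor $f(x)^{-2/p}$ in the bias of (1), and concluded that it can be far inferior to (2) in the tail. For further developments see [2, 9, 15].

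Some later results point the other way. Terrell and Scott [17] compared leading terms for the normal density and found that (1) gains on (2), and eventually overtakes it, as the dimension grows. Zhao and Lai [19] showed that a truncated form of (1) has a better $L^1$ rate than (2) over certain smooth heavy-tailed classes. These comparisons concern particular densities, or classes defined by smoothness and tail conditions. Our object is to determine the largest possible ratio of the two errors over all square integrable densities. We know of no earlier result of this kind.

Write $\|\cdot\|$ for the $L^2$ norm, and put

$$M_{n,k}=E\|f_{n,k}-f\|^2,\qquad M_n(w)=E\|\tilde f_{n,w}-f\|^2,\qquad M_n^*=\inf_{w\in\mathcal W}M_n(w).$$

Thus $M_n^*$ is the error obtained when both the bandwidth and the radial profile of the kernel are chosen with knowledge of $f$. Set

$$\rho=n^{16/((p+4)(p+8))},\qquad k_n=\lceil 3p\,n^{4/(p+8)}\rceil.\tag{3}$$

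The letters $C$ and $c$ denote positive *absolute* constants, which may change from line to line. The first theorem bounds the ratio of the errors.

**Theorem 1.** *Let $p\ge1$ and $k_n\le n$. For every square integrable density on $\mathbb R^p$,*

$$M_{n,k_n}\le(1+Cp^{-1/4})\,\rho\,M_n^*.\tag{4}$$

The second theorem shows that (4) is sharp and that the two estimates cannot be interchanged in it.

**Theorem 2.** (a) *For all $p$ and $n$, with the supremum taken over square integrable densities,*

$$\sup_f\ \min_{1\le k\le n}\frac{M_{n,k}}{M_n^*}\ \ge\ \frac{\rho}{1+Cp^{-1/4}}.\tag{5}$$

(b) *If $k_n\le n$, there is a square integrable density for which*

$$M_n^*\ge c\,p^{-2}\rho^{\,p/8}\,M_{n,k_n}.\tag{6}$$

The third theorem converts the advantage of (1) into a number of observations. Let $\nu$ be the distribution with density $f^2/\|f\|^2$. Let $D$ and $\sigma^2$ be the mean and variance of $\log(f/\|f\|^2)$ under $\nu$. The number $D$ is the Kullback–Leibler divergence of $\nu$ from $f$, so $D\ge0$.

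**Theorem 3.** *Let $f$ be square integrable with $\sigma<\infty$. If $3p\le k\le n$ and $N=\lceil ne^D\rceil$, then*

$$\Big|\sqrt{M_{n,k}}-\sqrt{M_N^*}\Big|\le C\Big(p^{-1/4}+\sqrt{\frac\sigma p}+\frac{\log k}{p}\Big)\|f\|.\tag{7}$$

Since $k_n$ does not depend on $f$, the estimate in Theorem 1 needs no tuning. If $p\to\infty$ and $\log n=o(p^2)$, the factor in (4) tends to one. In this range the theorem resembles the efficiency theorem of Chernoff and Savage [5] for rank tests. Consequences and limitations are discussed in §4.

The main difficulty is to obtain a constant tending to one. Shrinking a window at some points and not at others need not reduce the bias. We cut $f$ into layers according to its values. On each layer the nearest neighbor radius is nearly constant, and we prove that the cutting nearly commutes with smoothing. The slowly varying cutoffs are modeled on the localization formula for Schrödinger operators [6]. We also use square function estimates of the kind familiar from high-dimensional maximal theorems [3, 16], and an inequality for square roots due to Lions and Villani [10].

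## 2. Preliminary Comments

We write $\gamma$ for any factor of the form $1+Cp^{-1/4}$. A product of boundedly many such factors is again bounded by one, and $(Cp)^{C/p}\le\gamma$. For bounded $p$, any absolute constant is at most $\gamma$. Recall that $\omega_p^{-2/p}$ is of exact order $p$. Letting $w$ be uniform on larger and larger balls shows that $M_n^*\le\|f\|^2$.

Let $A_vf(x)$ be the average of $f$ over the ball of *volume* $v$ centered at $x$. For $0<a<1$, let $V_a(x)$ be the least volume of a ball centered at $x$ with probability $a$. Put

$$\varphi_a(x)=a/V_a(x)=A_{V_a(x)}f(x).$$

Let $U$ be the $k$th order statistic of $n$ uniform variables, and let $Y=k/(nU)$. As in [12, §2], $\omega_pR_n(x)^p$ has the distribution of $V_U(x)$. The law of $U$ does not involve $x$, so Fubini's theorem gives

$$M_{n,k}=E\|Y\varphi_U-f\|^2.\tag{8}$$

For $k\ge3$ the beta moments are $EY=k/(k-1)$ and $EY^2\le k^2/((k-1)(k-2))$. Hence

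$$E(Y-1)^2\le 8/k.\tag{9}$$

We also have $EY^{-2}\le2$.

Since $vA_vf(x)$ is nondecreasing in $v$, we have the familiar duality

$$\varphi_a(x)\ge t\iff A_{a/t}f(x)\ge t.\tag{10}$$

We draw two conclusions from it. First, let $h$ be either $\varphi_a$ or $A_vf$. If an average of $f$ is at least $t$, the same average of $f1_{\{f>t/2\}}$ is at least $t/2$. By (10) and Markov's inequality, $\{h>t\}$ therefore has volume at most $(2/t)\int_{f>t/2}f$. Put

$$\Lambda(T)=\int f\,(f\wedge T),\qquad\text{so that }\ \Lambda(T)\le T.$$

Integration in $t$ gives

$$\|h\wedge T\|^2\le8\Lambda(T),\qquad \|(h-T)_+\|^2\le8\int_{f>T/2}f^2,\qquad\|h\|^2\le8\|f\|^2.\tag{11}$$

Second, let $[y]_I$ be the point of $I=[t_1,t_2]\subset(0,\infty)$ nearest to $y$. By (10), $[\varphi_a(x)]_I=[A_vf(x)]_I$ when $v=a/[\varphi_a(x)]_I$. The function $v\mapsto A_vf(x)$ is locally absolutely continuous. Thus, for every $v'\in[a/t_2,a/t_1]$,

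$$\big|[\varphi_a]_I-[A_{v'}f]_I\big|\le\int_{a/t_2}^{a/t_1}|\partial_vA_vf|\,dv.\tag{12}$$

We shall compare $A_v$ with normal smoothing. Put $\tau(v)=(v/\omega_p)^{2/p}/(2p+4)$. Let $H_v$ be convolution with the normal law $N(0,2\tau(v)I)$, whose Fourier multiplier is $e^{-\tau(v)|\xi|^2}$. Set

$$b(v)=\|H_vf-f\|.$$

Plancherel's theorem and the concavity of $1-e^{-s}$ give

$$b(v)\le\|f\|,\qquad b(v)\le b(tv)\le t^{2/p}b(v)\quad(t\ge1).\tag{13}$$

Let $j_d$ be the characteristic function of one coordinate of a uniform point on the unit sphere in $\mathbb R^d$. Put $\mu_d(s)=j_d(\sqrt{2ds})$. The multiplier of $A_v$ is $\mu_{p+2}(\tau(v)|\xi|^2)$. We claim that for $d\ge12$,

$$|\mu_d'(s)|\le\frac{C}{(1+s)^2},\qquad|\mu_d(s)-e^{-s}|\le\frac Cd\,\frac{s}{(1+s)^2}.\tag{14}$$

Indeed, $\sqrt d$ times the coordinate has density proportional to $(1-y^2/d)_+^{(d-3)/2}$. The fourth derivative of this density is bounded by $C(1+y^4)e^{-y^2/24}$. Four integrations by parts give $|j_d(z)|\le C(1+z^2/d)^{-2}$. The relation $j_d'(z)=-(z/d)j_{d+2}(z)$ gives, with $z=\sqrt{2ds}$,

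$$\mu_d'(s)=-j_{d+2}(z),\qquad\mu_d''(s)=\frac d{d+2}\,j_{d+4}(z).$$

Both derivatives are therefore bounded by $C(1+s)^{-2}$. Bessel's equation takes the form $\mu_d'+\mu_d=-(2s/d)\mu_d''$, so

$$\mu_d(s)-e^{-s}=-\frac2d\int_0^se^{t-s}\,t\,\mu_d''(t)\,dt.$$

This proves (14).

Finally, for every $d\ge2$,

$$\frac{1-e^{-s}}{1+C/d}\le1-\mu_d(s)\le s.\tag{15}$$

The upper bound follows from $1-\cos y\le y^2/2$. For large $d$ the lower bound follows from (14). For each remaining $d$, the ratio $(1-e^{-s})/(1-\mu_d(s))$ is continuous on $(0,\infty)$ and tends to one at both ends, so it is bounded.

## 3. Proofs of the Theorems

Theorem 1 rests on two propositions. They bound the two errors, in opposite directions, by the same function $b$.

**Proposition 1.** *For $0<a<1$ and $T>0$,*

$$\|\varphi_a-f\|\le\gamma\,b(a/T)+C\Lambda(T)^{1/2}.\tag{16}$$

*Consequently, for $3p\le k\le n$,*

$$M_{n,k}^{1/2}\le\gamma\,b\Big(\frac k{nT}\Big)+C\Lambda(T)^{1/2}+Ck^{-1/2}\|f\|.\tag{17}$$

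**Proposition 2.** *For $w\in\mathcal W$,*

$$\gamma\|w*f-f\|\ \ge\ b(\|w\|^{-2})\ \ge\ c\|f\|\min\{1,(\|f\|/\|w\|)^{4/p}\}.\tag{18}$$

*If $n\ge p$, the quantity $Q(w)=\|w*f-f\|^2+\|w\|^2/n$ satisfies*

$$Q(w)\ge c\,n^{-4/(p+4)}\|f\|^2,\qquad M_n(w)\le Q(w)\le\gamma M_n(w).\tag{19}$$

*Proof of Theorem 1.* Fix $w\in\mathcal W$ and write $k=k_n$. By (3) and (19),

$$k=\lceil3p\,\rho^{(p+4)/4}\rceil,\qquad\|f\|^2\le C\rho^{(p+8)/4}Q(w).\tag{20}$$

Take $T=\rho\|w\|^2/(pn)$ in (17). Then $k/(nT)\le4p^2\rho^{p/4}\|w\|^{-2}$, so (13) and (18) give

$$b\Big(\frac k{nT}\Big)\le(4p^2)^{2/p}\rho^{1/2}\,b(\|w\|^{-2})\le\gamma\,(\rho Q(w))^{1/2}.$$

Also $\Lambda(T)\le T\le\rho Q(w)/p$, and $\|f\|^2/k\le C\rho Q(w)/p$ by (20). Thus $M_{n,k}\le\gamma\rho Q(w)$. Now apply (19) and take the infimum over $w$. ∎

The next lemma is the main step toward Proposition 1. Let $\chi(u)=\sqrt2\sin\pi u$ on $[0,1]$ and $\chi=0$ elsewhere. For $L\ge10$ and $u\in\mathbb R$, define

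$$F_u(y)=\int_0^y\chi\Big(\frac{\log t}{L}-u\Big)dt,\qquad y\ge0.$$

The function $F_u$ has Lipschitz constant $\sqrt2$. It is constant on each side of the interval $I_u=[e^{Lu},e^{L(u+1)}]$.

The family $(F_u)$ nearly preserves distances:

$$\Big(1-\frac{\pi^2}{L^2}\Big)|y-z|\le\Big(\int|F_u(y)-F_u(z)|^2du\Big)^{1/2}\le|y-z|.\tag{21}$$

To see this, note that $e_t(u)=\chi(L^{-1}\log t-u)$ is a unit vector of $L^2(du)$, which gives the upper bound. Since $\int\chi'^2=\pi^2$, we have

$$\langle e_t,e_y\rangle\ge1-\frac{\pi^2\log^2(y/t)}{2L^2}.$$

For $z<y$, the average of $\log^2(y/t)$ over $[z,y]$ is at most its average over $[0,y]$, which is $2$. Taking the inner product of $\int_z^ye_t\,dt$ with $e_y$ gives the lower bound.

**Lemma.** *Let $v_0>0$, and let $u\mapsto v(u)\in(0,v_0]$ be measurable. Then*

$$\int\big\|H_{v(u)}F_u(f)-F_u(H_{v(u)}f)\big\|^2du\le\frac CL\,b(v_0)^2.\tag{22}$$

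*Proof.* For $\theta>0$, put $S_\theta(t)=(\theta(\theta+t))^{1/4}$ and $\Psi_\theta=S_\theta^2$. Then

$$-\Psi_\theta''(t)=\tfrac14\theta^{1/2}(\theta+t)^{-3/2},$$

which is at least $c/t$ when $t/e\le\theta\le et$. On the other hand, $|F_u''(t)|\le C(Lt)^{-1}1_{I_u}(t)$. For a suitable $C$, both functions

$$\frac CL\int_{I_u}\Psi_\theta\,\frac{d\theta}\theta\ \pm\ F_u$$

are therefore concave on $[0,\infty)$. For any integrable random variable $Z\ge0$, Jensen's inequality gives

$$|EF_u(Z)-F_u(EZ)|\le\frac CL\int_{I_u}J_\theta\,\frac{d\theta}\theta,\qquad J_\theta=\Psi_\theta(EZ)-E\Psi_\theta(Z)\ge0.\tag{23}$$

Write $S=S_\theta(Z)$, $m=ES$ and $\delta^4=E(S-m)^4$. Since $S_\theta^4$ is affine,

$$J_\theta=(ES^4)^{1/2}-ES^2.$$

Now $ES^4\le m^4+6m^2\delta^2+4m\delta^3+\delta^4\le(m^2+4\delta^2)^2$, and $ES^2\ge m^2$. Hence $J_\theta\le4\delta^2$. It follows that for every constant $y$,

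$$J_\theta^2\le256\,E(S_\theta(Z)-y)^4.\tag{24}$$

Take $Z=f(x+W)$ and $y=S_\theta(f(x))$, where $W\sim N(0,2\tau(v)I)$ and $v\le v_0$. Put $g=H_{v_0}f$ and $\tau_0=\tau(v_0)$. Translation invariance of Lebesgue measure gives

$$E\|S_\theta(g(\cdot+W))-S_\theta(g)\|_4^4\le E\|W\cdot\nabla S_\theta(g)\|_4^4\le12\tau_0^2\|\nabla S_\theta(g)\|_4^4.$$

By (24) and the triangle inequality, $\int J_\theta^2\,dx\le C\kappa(\theta)$, where

$$\kappa(\theta)=\|S_\theta(f)-S_\theta(g)\|_4^4+\tau_0^2\|\nabla S_\theta(g)\|_4^4.$$

This bound does not depend on $v$.

Apply the Schwarz inequality in (23), and integrate over $x$ and $u$. We have $\int_{I_u}d\theta/\theta=L$, and each $\theta$ belongs to $I_u$ for a set of $u$ of measure one. So the left side of (22) is at most $(C/L)\int_0^\infty\kappa(\theta)\,d\theta/\theta$.

Direct integration gives

$$\int_0^\infty S_\theta'(t)^4\,\frac{d\theta}\theta=\frac1{512\,t^2}.$$

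By Minkowski's inequality, it follows that

$$\int_0^\infty|S_\theta(y)-S_\theta(z)|^4\,\frac{d\theta}\theta\le C(\sqrt y-\sqrt z)^4\le C(y-z)^2.$$

Therefore

$$\int_0^\infty\kappa(\theta)\frac{d\theta}\theta\le C\|f-g\|^2+C\tau_0^2\int\frac{|\nabla g|^4}{g^2}.\tag{25}$$

The last integral is at most $9\|\Delta g\|^2$. This is a form of the inequality in [10], and we check that its constant is free of $p$. All derivatives of $g$ are bounded and square integrable. For $\varepsilon>0$, integration by parts gives

$$\int\frac{|\nabla g|^4}{(g+\varepsilon)^2}=\int\frac{|\nabla g|^2\Delta g+2\nabla^2g(\nabla g,\nabla g)}{g+\varepsilon}\le3\|\Delta g\|\Big(\int\frac{|\nabla g|^4}{(g+\varepsilon)^2}\Big)^{1/2},$$

because $\sum_{i,j}\|\partial_i\partial_jg\|^2=\|\Delta g\|^2$. Now let $\varepsilon\to0$.

Finally, $\|f-g\|=b(v_0)$, and $\tau_0\|\Delta g\|\le b(v_0)$ since $se^{-s}\le1-e^{-s}$. Thus (25) is at most $Cb(v_0)^2$. ∎

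*Proof of Proposition 1.* Write $\varphi=\varphi_a$, $v_0=a/T$ and $b=b(v_0)$. By (11),

$$\|\varphi\wedge T-f\wedge T\|^2\le9\Lambda(T).\tag{26}$$

Suppose first that $p<100$. Where $\varphi\ge T$, we have $\varphi=A_vf$ for some $v\le v_0$. Where $\varphi<T$, (10) gives $(f-T)_+\le|f-A_{v_0}f|$. Hence

$$|\varphi-f|\le|\varphi\wedge T-f\wedge T|+\sup_{v\le v_0}|A_vf-f|.$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator and $g=H_{v_0}f$. Green's formula gives $|A_vg-g|\le\tau(v)\mathcal M(\Delta g)$. So the supremum is at most $2\mathcal M(f-g)+\tau(v_0)\mathcal M(\Delta g)$ almost everywhere. By the maximal theorem its norm is at most $Cb$. This proves (16) for $p<100$.

Now let $p\ge100$ and take $L=\sqrt p$. Define $u_0$ by $e^{L(u_0+1)}=T$. For $u<u_0$ we have $F_u(y)=F_u(y\wedge T)$. For a family of functions $G_u$, write

$$|||G_u|||^2=\int_{u_0}^\infty\|G_u\|^2du.$$

By (21) and (26),

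$$(1-\pi^2/p)\,\|\varphi-f\|\le3\Lambda(T)^{1/2}+|||F_u(\varphi)-F_u(f)|||.\tag{27}$$

For $u\ge u_0$ put $v(u)=ae^{-L(u+1)}\le v_0$. By (12) with $I=I_u$, and the Schwarz inequality,

$$|F_u(\varphi)-F_u(A_{v(u)}f)|^2\le2L\int_{v(u)}^{e^Lv(u)}|v\,\partial_vA_vf|^2\frac{dv}v.$$

With $s=\tau(v)|\xi|^2$, the multiplier of $v\,\partial_vA_v$ is $(2/p)s\mu_{p+2}'(s)$, and $dv/v=(p/2)\,ds/s$. Moreover,

$$\int_0^{s_0}\frac{s^2}{(1+s)^4}\frac{ds}s\le C(1-e^{-s_0})^2.$$

Plancherel's theorem, (14) and (13) therefore give

$$|||F_u(\varphi)-F_u(A_{v(u)}f)|||^2\le2L\int_0^{e^Lv_0}\|v\,\partial_vA_vf\|^2\frac{dv}v\le\frac{CL}p\,b^2.$$

In the same way,

$$|||F_u(A_{v(u)}f)-F_u(H_{v(u)}f)|||^2\le\frac2L\int_0^{v_0}\|A_vf-H_vf\|^2\frac{dv}v\le\frac C{pL}\,b^2.$$

We conclude that

$$\begin{aligned}
|||F_u(\varphi)-F_u(f)|||&\le|||F_u(H_{v(u)}f)-F_u(f)|||+Cp^{-1/4}b\\
&\le|||H_{v(u)}F_u(f)-F_u(f)|||+Cp^{-1/4}b\\
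&\le|||H_{v_0}F_u(f)-F_u(f)|||+Cp^{-1/4}b\\
&\le|||F_u(H_{v_0}f)-F_u(f)|||+Cp^{-1/4}b\\
&\le(1+Cp^{-1/4})\,b.
\end{aligned}$$

The second line uses the Lemma. The third uses the fact that $\|H_vG-G\|$ is nondecreasing in $v$ for each fixed $G\in L^2$. The fourth uses the Lemma with the constant function $v_0$, and the last uses (21). Together with (27), this proves (16).

To obtain (17), write $Y\varphi_U-f=Y(\varphi_U-f)+(Y-1)f$ in (8). By (13),

$$b(U/T)\le\max(1,Y^{-2/p})\,b\big(k/(nT)\big).$$

For $p\ge2$, (9) and $k\ge3p$ give

$$E\big[Y^2\max(1,Y^{-4/p})\big]\le E\max(Y^2,1)\le\gamma.$$

For $p=1$ the left side is at most $EY^2+EY^{-2}\le C$. Now (17) follows from (16), (9) and Minkowski's inequality. ∎

*Proof of Proposition 2.* Let $v=(2p\|w\|)^{-2}$. By the Schwarz inequality, $w$ gives mass at most $1/(2p)$ to the centered ball of volume $v$. For $p\ge2$, spherical symmetry gives

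$$\hat w(\xi)=\int\mu_p\big(|y|^2|\xi|^2/(2p)\big)\,w(y)\,dy.$$

Outside that ball, $|y|^2/(2p)\ge\tau(v)$. Hence (15) yields

$$\gamma\,(1-\hat w(\xi))\ge1-e^{-\tau(v)|\xi|^2}.$$

For $p=1$, $w$ is a mixture of uniform densities on centered intervals. Those of length at most $v$ have total weight at most $1/2$, so the same bound follows from (15) with $d=3$. Plancherel's theorem and (13) now give the first inequality in (18).

For the second we use Nash's argument [14]. Define $\xi_0$ by $(2\pi)^{-p}\omega_p\xi_0^p=\|f\|^2/2$. Since $|\hat f|\le1$, at least half of $\int|\hat f|^2$ comes from $|\xi|\ge\xi_0$. On that set,

$$\tau(\|w\|^{-2})\,|\xi|^2\ge c\,p\,(\|f\|/\|w\|)^{4/p}.$$

This completes the proof of (18).

With $x=\|w\|^2/\|f\|^2$, it follows that

$$Q(w)/\|f\|^2\ge c\min(1,x^{-4/p})+x/n\ge c\,n^{-4/(p+4)}.$$

Next, $M_n(w)=Q(w)-\|w*f\|^2/n$, so

$$M_n(w)\le Q(w)\le M_n(w)+\|f\|^2/n.\tag{28}$$

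Minimizing over $\hat w(\xi)$ at each frequency, as in [18], we get

$$M_n(w)=(2\pi)^{-p}\int\Big[|\hat f|^2(1-\hat w)^2+\frac{\hat w^2(1-|\hat f|^2)}n\Big]\ge\frac{\|f\|^2-\|f*f\|^2}n.$$

The sharp Hausdorff–Young inequality [1] at exponent $4/3$ states that $\|f*f\|^2\le(4/3^{3/2})^p\|f\|_{4/3}^4$. By Hölder's inequality this is at most $\frac45\|f\|^2$. Thus $\|f\|^2/n\le5M_n(w)$, and (28) gives $Q(w)\le6M_n(w)$. For $n\ge p$ we then have

$$\|f\|^2/n\le Cn^{-p/(p+4)}Q(w)\le(C/p)\,M_n(w).$$

A second use of (28) completes the proof of (19). ∎

*Proof of Theorem 2(a).* We first show that the supremum in (5) is at least one. Let $f$ be uniform on $m$ unit balls at mutual distances at least $d$. A given ball contains no observation with probability at least $1-n/m$. In that case $f_{n,k}\le1/(\omega_pd^p)$ on the ball, for every $k$. Let $d\to\infty$ and then $m\to\infty$, and recall that $M_n^*\le\|f\|^2$.

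Put $q=C_0p$, where $C_0$ is a sufficiently large absolute constant. In this proof $C$ and $c$ do not depend on $C_0$, although $\gamma$ may. Let $r=n^{-1/(p+8)}$. If $r>q^{-30}$, then $\rho=r^{-16/(p+4)}\le\gamma$, and (5) is already proved. So assume $r\le q^{-30}$, and set

$$s=q^{12}r^4,\qquad\ell=s^{-1/p},\qquad\lambda=q^{-1/2}r^{-1},\qquad z=\frac{\lambda^2r^2}{2p+4}.$$

Then $s\le q^{-108}$, $\lambda\ge q^{29}$, $s\lambda^4=q^{10}$ and $q^{-2}\le z\le q^{-1}$.

Choose a smooth radial function $\psi$ with $0\le\psi\le1$, equal to one for $|x|\le1$ and to zero for $|x|\ge1+q^{-2}$. We may arrange that $|\nabla\psi|\le Cq^2$ and $|\Delta\psi|\le Cq^4$. Define

$$f(x)=\alpha\big[\psi(x-x^0)+s\,\psi(x/\ell)(1+\cos\lambda x_1)\big],$$

where $x^0$ is chosen so that the two supports are disjoint. The normalizing constant satisfies $1/4\le\alpha\omega_p\le1$. This density consists of a high plateau and a low rippled tail. Put

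$$\mathcal E=\tfrac12\alpha^2\omega_p\,s\,z^2.$$

*The kernel estimate.* The mean of $\cos2\lambda x_1$ over a centered ball of radius at least one is at most $C\sqrt p/\lambda$ in absolute value, since the marginal density is unimodal and bounded by $C\sqrt p$. The leading term of $\Delta f$ is $-\alpha s\lambda^2\psi(x/\ell)\cos\lambda x_1$. The other terms have norm at most $Cq^4\alpha\omega_p^{1/2}$. Hence

$$\|\Delta f\|^2\le(1+C/q)\,\tfrac12\alpha^2\omega_pq^{10}.$$

Let $w$ be uniform on the ball of radius $h=n^{-1/(p+4)}$. By (15), its integrated squared bias is at most $h^4\|\Delta f\|^2/(2p+4)^2$. Its integrated variance is at most $h^4/\omega_p\le16\alpha^2\omega_ph^4$. Since $(r/h)^4=\rho$, we obtain

$$M_n^*\le(1+C/q)\,\mathcal E/\rho.$$

It remains to show that $M_{n,k}\ge\mathcal E/\gamma$ for every $k$.

*The case $k\le1/s$.* Here $k/n\le r^{p+4}$. By Stirling's formula the density of $nU$ is at most $Ck^{-1/2}$. Together with Markov's inequality, this shows that with probability at least $1/2$,

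$$nU\le4k\quad\text{and}\quad|nU-k|\ge c\sqrt k.$$

On this event $|Y-1|\ge ck^{-1/2}$. Also $\varphi_U(x)=f(x)=\alpha$ whenever $|x-x^0|\le1-1/(2p)$, because the ball of probability $U$ about such a point has radius at most $r$. These points fill a volume of at least $\omega_p/2$. By (8),

$$M_{n,k}\ge c\,\alpha^2\omega_p/k\ge c\,\alpha^2\omega_ps\ge\mathcal E.$$

*The case $k>1/s$.* By (9), $|Y-1|\le q^{-53}$ with probability at least $1-1/q$. Fix a value $a$ of $U$ for which this holds, so that $a\ge1/(2ns)$. Let $R(x)$ be the radius of the ball of volume $V_a(x)$. It is Lipschitz with constant one.

Cut every line parallel to the first axis at the points $x_1\in(2\pi/\lambda)\mathbb Z$. Retain the segments contained in $\{|x|\le\ell(1-2q^{-2})\}$. They fill a volume of at least $(1-1/q)\omega_p/s$.

Suppose that $R\le2q^{-2}$ throughout a retained segment. The balls in question then lie in $\{|x|\le\ell\}$, so

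$$\varphi_a(x)=\alpha s\,\big(1+\mu(x)\cos\lambda x_1\big),\qquad\mu(x)=\mu_{p+2}\Big(\frac{\lambda^2R(x)^2}{2p+4}\Big).$$

Also $a\le2\alpha s\,\omega_pR^p$, whence $R^p\ge1/(4ns^2)=r^p/(4q^{24})$. By (15),

$$1-\mu(x)\ \ge\ z':=\frac{1-\exp\{-(4q^{24})^{-2/p}z\}}{1+C/p}.$$

Here $z/\gamma\le z'\le z$ and $z'\ge cq^{-50}$. Consequently

$$|Y\varphi_a-f|\ge\alpha s\,\big(z'|\cos\lambda x_1|-2q^{-53}\big).$$

The mean of $(Y\varphi_a-f)^2$ over the segment is therefore at least $(1-C/q)(\alpha sz')^2/2$.

On any other retained segment, $R\ge q^{-2}$ throughout. Then $Y\varphi_a$ varies by a factor of at most $(1+2\pi q^2/\lambda)^p\le2$ along the segment. So it is either everywhere at least $2\alpha s/3$ or everywhere at most $4\alpha s/3$. Meanwhile $f=\alpha s(1+\cos\lambda x_1)$ runs through a full period. The mean square error on the segment is thus at least $c(\alpha s)^2\ge(\alpha sz')^2$.

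Integrating over the segments and using (8), we get $M_{n,k}\ge\mathcal E/\gamma$. ∎

*Proof of Theorem 2(b).* Let $g$ be the standard normal density, and let $g_0$ be uniform on a very large ball. Put $m=n^{-1/2}$ and

$$f=mg+(1-m)g_0.$$

Below, $o(1)$ refers to letting the ball grow with $n$ and $p$ fixed.

If $\|w\|\ge\|g\|$, then $Q(w)\ge m^2\|g\|^2$. Otherwise, (18) applied to $g$ gives $\|w*f-f\|\ge cm\|g\|-2\|g_0\|$. By (19), it follows that

$$M_n^*\ge cm^2\|g\|^2-o(1).$$

In the other direction, $\|g\|^{4/p}=1/(4\pi)$ and $\|\Delta g\|\le Cp\|g\|$. Hence

$$b(v)\le Cp\,(v\|g\|^2)^{2/p}\,m\|g\|+o(1),\qquad\Lambda(T)\le mT+o(1).$$

Put $t=\rho^{-p/8}$ and $T=tm\|g\|^2$. Then $k_n\|g\|^2/(nT)\le4p\,t^{p/4}$ and $1/k_n\le t$. So (17) gives

$$M_{n,k_n}\le Cp^2t\,m^2\|g\|^2+o(1),$$

and (6) follows. ∎

*Proof of Theorem 3.* Both errors are at most $C\|f\|^2$, by (8), (9) and (11). We may therefore assume $p\ge100$. Put

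$$t=\sqrt{(1+\sigma)p},\qquad T_0=e^D\|f\|^2,\qquad T_\pm=e^{\pm t}T_0.$$

Chebyshev's inequality gives $\nu\{|\log(f/T_0)|>t/2\}\le4\sigma^2/t^2$. Therefore

$$\Lambda(T_-)+\int_{f>T_+/2}f^2\le\Big(e^{-t/2}+\frac{8\sigma^2}{t^2}\Big)\|f\|^2\le C\,\frac{1+\sigma}p\,\|f\|^2.$$

With $I=[T_-,T_+]$, every $y\ge0$ can be written as

$$y=y\wedge T_-+([y]_I-T_-)+(y-T_+)_+.$$

Apply this to $\varphi_a$ and to $A_{a/T_0}f$. The outer terms are controlled by (11). By (12) and (14), the middle terms differ in norm by at most $C(t/p)\|f\|$. Also $\|A_vf-H_vf\|\le C\|f\|/p$, by (14). Thus, for every $a$,

$$\|\varphi_a-H_{a/T_0}f\|\le C\sqrt{(1+\sigma)/p}\ \|f\|.$$

By (13), $|b(v)-b(v')|\le(2/p)|\log(v/v')|\,\|f\|$. Moreover $(E\log^2(nU))^{1/2}\le\log k+C$. Combining these facts with (8), (9) and (11), we get

$$\Big|M_{n,k}^{1/2}-b\Big(\frac1{nT_0}\Big)\Big|\le C\Big(\sqrt{\frac{1+\sigma}p}+\frac{\log k}p\Big)\|f\|.\tag{29}$$

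Now let $v=1/(N\|f\|^2)$. The uniform kernel on the ball of volume $pv$ gives

$$(M_N^*)^{1/2}\le\|A_{pv}f-f\|+p^{-1/2}\|f\|\le b(v)+Cp^{-1/2}\|f\|.$$

Conversely, use Proposition 2 with sample size $N$. If $\|w\|^2\ge1/v$, then $Q(w)\ge\|f\|^2\ge b(v)^2$. Otherwise $\gamma Q(w)\ge b(v)^2$, by (18). Thus

$$\big|(M_N^*)^{1/2}-b(v)\big|\le Cp^{-1/4}\|f\|.$$

The volumes $v$ and $1/(nT_0)$ differ by a factor of at most two, so (7) follows from (29). ∎

## 4. Comparison of Nearest Neighbor and Kernel Estimates

Theorems 1 and 2(a) measure the tail effect found in [12]. For fixed $p$, its greatest possible cost has exact order $n^{16/((p+4)(p+8))}$. This is $n^{16/45}$ on the line, $n^{4/15}$ in the plane and $n^{1/42}$ in twenty dimensions. The extremal density shows how the cost arises: the plateau requires a large $k$, and a large $k$ smooths out the ripples in the tail.

There is also a bound in terms of the accuracy attained. Let $\varepsilon=M_n^*/\|f\|^2\le1$. The proof of Theorem 1 uses only (20), so it can be repeated with $\min(\rho,\varepsilon^{-4/(p+8)})$ in place of $\rho$ and the corresponding $k\le k_n$. Hence, if $k_n\le n$, every square integrable density satisfies

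$$\min_k\frac{M_{n,k}}{\|f\|^2}\le(1+Cp^{-1/4})\,\varepsilon^{(p+4)/(p+8)}.$$

In high dimension, then, the tail can give the kernel estimate a material advantage over the best $k$ only after its relative error has become exponentially small in $p$.

The kernel estimate has no corresponding protection. Take $n=\lceil\exp(p^{3/2})\rceil$ and let $p\to\infty$. The factor in (4) tends to one, while the factor in (6) tends to infinity. Accurate estimation is possible at this sample size. For the standard normal density, the uniform kernel gives $M_n^*\le Cp^2n^{-4/(p+4)}\|f\|^2$, so both relative errors tend to zero.

The advantage is not confined to constructed examples. If $X$ has a log-concave density $g$ on $\mathbb R^p$, then $\operatorname{Var}\log g(X)\le p$; see [7]. Applying this to $g=f^2/\|f\|^2$ shows that $\sigma^2\le p/4$ for every log-concave $f$. With $k=3p\le n$, Theorem 3 gives

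$$\Big|\sqrt{M_{n,3p}}-\sqrt{M^*_{\lceil ne^D\rceil}}\Big|\le Cp^{-1/4}\|f\|.$$

Up to this error, each observation given to the nearest neighbor estimate is worth $e^D$ observations given to the best kernel estimate. For a normal density with any nonsingular covariance matrix, $e^D=(4/e)^{p/4}$, which agrees with the comparison of leading terms in [17]. For a product of exponential densities, $e^D=(4/e)^{p/2}$.

These results have definite limits. They concern mean integrated square error and the uniform weight in (1). The competing kernels are nonrandom and nonnegative, and higher order kernels are not covered. A linear change of variables extends Theorem 1 to kernels of any fixed elliptical shape, provided the neighbors are found in the matching metric. Finally, the constant $C$ has not been evaluated, and we do not claim that the rate $p^{-1/4}$ is optimal.

## References

[1] Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* **102** 159–182.

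[2] Biau, G., and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method.* Springer, Cham.

[3] Bourgain, J. (1986). On high dimensional maximal functions associated to convex bodies. *Amer. J. Math.* **108** 1467–1476.

[4] Breiman, L., Meisel, W., and Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

[5] Chernoff, H., and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

[6] Cycon, H. L., Froese, R. G., Kirsch, W., and Simon, B. (1987). *Schrödinger Operators.* Springer, Berlin.

[7] Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 45–60. Birkhäuser.

[8] Fukunaga, K., and Hostetler, L. D. (1973). Optimization of k-nearest neighbor density estimates. *IEEE Trans. Inform. Theory* **19** 320–326.

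[9] Hall, P. (1983). On near neighbour estimates of a multivariate density. *J. Multivariate Anal.* **13** 24–39.

[10] Lions, P.-L., and Villani, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I* **321** 1537–1541.

[11] Loftsgaarden, D. O., and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

[12] Mack, Y. P., and Rosenblatt, M. (1979). Multivariate k-nearest neighbor density estimates. *J. Multivariate Anal.* **9** 1–15.

[13] Moore, D. S., and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

[14] Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80** 931–954.

[15] Rosenblatt, M. (1979). Global measures of deviation for kernel and nearest neighbor density estimates. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math. **757** 181–190. Springer, Berlin.

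[16] Stein, E. M., and Strömberg, J.-O. (1983). Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Ark. Mat.* **21** 259–269.

[17] Terrell, G. R., and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

[18] Watson, G. S., and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.

[19] Zhao, P., and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
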